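\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\gda}{\texttt{DGDA-VR}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bbx}{\bar{\mathbf{x}}}
\newcommand{\bby}{\bar{\mathbf{y}}}
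\newcommand{\bbz}{\bar{\mathbf{z}}}
\newcommand{\bbv}{\bar{\mathbf{v}}}
\newcommand{\bbd}{\bar{\mathbf{d}}}

\title{A Short Proof of the Joint Sample and Communication Bounds\\ in Decentralized Stochastic Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhang, Mancino-Ball, Aybat and Xu for \gda{}, a decentralized method for stochastic nonconvex strongly-concave minimax problems. With one communication round per iteration, the method reaches $\epsilon$-stationarity in $\cO(\epsilon^{-2})$ rounds and $\cO(\epsilon^{-3})$ oracle calls. We measure each error by its root mean square over the whole run. The consensus, tracking and dual errors then follow from one elementary contraction lemma, and the theorem reduces to three linear inequalities between three numbers. The method, the assumptions and the dependence on all problem parameters are those of the original theorem.
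\end{abstract}

\section{Introduction}
Let $M$ agents, placed at the nodes of a connected graph, share the task of solving
\begin{equation}\label{eq:problem}
\min_{\bx\in\reals^d}\max_{\by\in\reals^m} f(\bx,\by)\triangleq\frac1M\sum_{i=1}^M f_i(\bx,\by).
\end{equation}
Each $f_i$ is smooth, and strongly concave in $\by$, but need not be convex in $\bx$. Agent $i$ sees only noisy gradients of $f_i$ and exchanges messages only with its neighbors. The goal is a point at which the primal function $\Phi\triangleq\max_\by f(\cdot,\by)$ has a gradient of expected norm at most $\epsilon$.

\citet{ZMAX} proposed \gda{} for this task. It combines gradient descent ascent with gradient tracking and a variance-reduced estimator. Their main theorem shows that $\cO(\epsilon^{-2})$ communication rounds and $\cO(\epsilon^{-3})$ oracle calls suffice, although each iteration uses a single round. Its proof takes sixteen lemmas, most of which carry coupled error recursions across the epochs of the estimator or estimate the resulting coefficients.

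\paragraph{Contributions.} We prove the same theorem, and its companion on the consensus and dual errors, without that bookkeeping. The proof invokes no result from the literature. It rests on three observations.
\begin{enumerate}
\item The root mean square of a sequence over time and randomness obeys the triangle inequality. A contracting recursion therefore becomes a \emph{linear} inequality between numbers, and one lemma treats all three recursions of the method.
\item In this norm the estimator error is at most the large-batch noise plus $L$ times the movement of the iterates. This also bounds the increments of the estimator at all steps at once, so the epochs never appear again.
\item Apart from initial and noise terms, every error is bounded by a small multiple of the averaged search direction. That direction is in turn bounded by the errors, and one substitution closes the loop.
\end{enumerate}

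\paragraph{Notation and definitions.} For a vector, $|\cdot|$ is the Euclidean norm. For a matrix $A$ with $M$ rows, $|A|\triangleq\|A\|_F/\sqrt M$, and $\bar{\mathbf a}$ is the average of its rows. With $\Pi\triangleq\frac1M\mathbf 1\mathbf 1^\top$ and $A_\perp\triangleq A-\Pi A$, we have $|A|^2=|\bar{\mathbf a}|^2+|A_\perp|^2$. We write $\bz=(\bx,\by)$, and subscripts $x,y$ select the corresponding blocks. The spectral norm is $\|\cdot\|_2$.

\paragraph{Organization.} After reviewing related analyses, we state the assumptions, the method and the theorems. Appendices~\ref{app:notation}--\ref{app:complexity} contain the whole proof. Appendix~\ref{app:example}, which the proof does not use, resolves a discrepancy between two statements of the original result.

\section{Related Work}
We indicate where our ingredients come from, and then compare with the closest analyses, listed in Table~\ref{tab:related}.

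\begin{table}[t]
\centering\small
\begin{tabular}{llcl}
\toprule
Analysis & Method & One round & Form of the argument\\
\midrule
\citet{DREAM} & DREAM & no & four-term Lyapunov function\\
\citet{VRLM} & VRLM & yes & reformulation, Lyapunov functions\\
\citet{ZMAX} & \gda{} & yes & recursions summed epoch by epoch\\
\textbf{This paper} & \gda{} & yes & three linear inequalities\\
\bottomrule
\end{tabular}
\caption{Analyses giving $\cO(\epsilon^{-3})$ oracle and $\cO(\epsilon^{-2})$ communication complexity for \eqref{eq:problem}. The third column shows whether one communication round per iteration suffices.}
\label{tab:related}
\end{table}

\paragraph{Decentralized optimization.} Bounding norms of whole sequences by one another around a cycle is the small-gain method of control theory. For deterministic minimization with gradient tracking, \citet{XZSX} bounded root sums of squares of the errors in this way, and \citet{NOS} used the small-gain theorem to obtain linear rates. Our Lemma~\ref{lem:contraction} is the standard estimate behind such arguments. For nonconvex minimization, D-GET \citep{DGET} and GT-SARAH \citep{GTSARAH} combine tracking with the SARAH/SPIDER estimator \citep{SARAH,SPIDER}. The analysis of GT-SARAH also works with errors accumulated over time. Our Lemma~\ref{lem:spider} is the usual variance bound for this estimator, summed as in \citet{SpiderBoost}.

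\paragraph{Minimax optimization.} \citet{LJJ} analyze two-timescale descent ascent as inexact gradient descent on $\Phi$, with an error controlled by the distance of $\by$ from the best response. Like \citet{ZMAX}, we take this view. The facts in Lemma~\ref{lem:basic} are standard in that setting, and we include their proofs.

Among decentralized methods, DREAM \citep{DREAM} has a compact Lyapunov analysis, which uses repeated mixing within each iteration to make the contraction factor a small constant. VRLM \citep{VRLM} needs one round, and replaces tracking in $\by$ by Lagrange multipliers. The DAMA framework \citep{DAMA} uses a randomly switched estimator; we have not examined the second part of that work. These results concern other algorithms. The only earlier proof we know of the theorem for \gda{} is the original one.

\paragraph{Comparison with the original analysis.} We track the same errors as \citet{ZMAX}, but we sum over time before substituting one bound into another. They expand the movement of the iterates inside the variance recursion at each step. The variance then feeds back into itself, which creates geometrically weighted double sums in every later estimate. They also derive separate tracking recursions for large-batch and small-batch steps and join them across epochs. We apply their splitting for large-batch steps to all steps, in \eqref{eq:split}. Finally, we combine norms and not their squares, so no parameters of Young's inequality have to be balanced. The individual tools are known. Our contribution is this arrangement of them.

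\section{Preliminaries}
The following are the assumptions of \citet{ZMAX}. They are required for all $i$ and all $\bz,\bz'\in\reals^{d+m}$. Here $\tilde\nabla f_i(\bz;\xi)$ is the answer of the oracle of agent $i$ for a random sample $\xi$.

\begin{assumption}\label{as:smooth}
$|\nabla f_i(\bz)-\nabla f_i(\bz')|\le L|\bz-\bz'|$.
\end{assumption}
\begin{assumption}\label{as:sc}
$f_i(\bx,\cdot)$ is $\mu$-strongly concave, where $\mu>0$.
\end{assumption}
\begin{definition}
We set $\kappa\triangleq L/\mu\ge1$ and $\by^*(\bx)\triangleq\arg\max_\by f(\bx,\by)$, so that $\Phi(\bx)=f(\bx,\by^*(\bx))$.
\end{definition}
\begin{assumption}\label{as:lower}
$\inf\Phi>-\infty$.
\end{assumption}
\begin{assumption}\label{as:var}
$\Ex\,\tilde\nabla f_i(\bz;\xi)=\nabla f_i(\bz)$ and $\Ex|\tilde\nabla f_i(\bz;\xi)-\nabla f_i(\bz)|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:ms}
$\Ex|\tilde\nabla f_i(\bz;\xi)-\tilde\nabla f_i(\bz';\xi)|^2\le L^2|\bz-\bz'|^2$.
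\end{assumption}
\begin{assumption}\label{as:W}
The mixing matrix $W\in\reals^{M\times M}$ is nonnegative and supported on the graph, $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$, and $\rho\triangleq\|W-\Pi\|_2<1$. It need not be symmetric.
\end{assumption}

\section{\gda{} Method}
Agent $i$ holds row $i$ of three matrices: the iterates $Z^t=[X^t,Y^t]$, the gradient estimates $V^t$, and the trackers $D^t=[D^t_x,D^t_y]$. Let $G_i^t(\cB)$ be the average of $\tilde\nabla f_i(\bz_i^t;\xi)$ over the samples $\xi$ in a batch $\cB$. Every batch in Algorithm~\ref{alg} consists of i.i.d.\ samples that are independent of the past.

\begin{algorithm}[h]
\caption{\gda{} \citep{ZMAX}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z^0$, step sizes $\eta_x,\eta_y>0$, positive integers $S_1,S_2,q,T$
\STATE $\bv_i^0=G_i^0(\cB_i^0)$ for all $i$, with batches of size $S_1$; \ $D^0=V^0$
\FOR{$t=0,\dots,T-1$}
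\STATE $X^{t+1}=WX^t-\eta_xD_x^t$, \quad $Y^{t+1}=WY^t+\eta_yD_y^t$
\IF{$t+1\in\cR$}
\STATE $\bv_i^{t+1}=G_i^{t+1}(\cB_i^{t+1})$ for all $i$, with batches of size $S_1$
\ELSE
\STATE $\bv_i^{t+1}=\bv_i^t+G_i^{t+1}(\cB_i^{t+1})-G_i^t(\cB_i^{t+1})$ for all $i$, with batches of size $S_2$
\ENDIF
\STATE $D^{t+1}=W(D^t+V^{t+1}-V^t)$
\ENDFOR
\STATE \textbf{Output:} $Z^\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

The set $\cR$ of large-batch times is $\{0,q,2q,\dots\}$ in the analysis of \citet{ZMAX}, and $\{0,1,q+1,2q+1,\dots\}$ if one follows their pseudocode. Our proof covers both. It also covers any other square-integrable initialization of $D^0$ with $\bbd^0=\bbv^0$. Since $W$ preserves row averages, $\bbd^t=\bbv^t$ for all $t$, and so
\begin{equation}\label{eq:avg}
\bbx^{t+1}=\bbx^t-\eta_x\bbv_x^t,\qquad \bby^{t+1}=\bby^t+\eta_y\bbv_y^t .
\end{equation}

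\subsection{Main Results}
The starting point enters the bounds through
\[
\Delta_\Phi\triangleq\Phi(\bbx^0)-\inf\Phi,\qquad
\delta_0\triangleq|\bby^0-\by^*(\bbx^0)|^2,\qquad
\Lambda_0\triangleq\|Z_\perp^0\|_F^2+L^{-2}\,\Ex\|D_\perp^0\|_F^2 .
\]
The next two results are Theorems 1 and 2 of \citet{ZMAX}, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:W} hold, let $\epsilon>0$, and let
\begin{equation}\label{eq:param}
\eta_y\le\frac1{32L}\min\Big\{(1-\rho)^2,\frac1\kappa\Big\},\qquad
\eta_x\le\frac{\eta_y}{32\kappa^2},\qquad
S_1\ge\Big(\frac{48\kappa\sigma}{\epsilon}\Big)^2,\qquad S_2\ge q\ge1 .
\end{equation}
Then for every positive integer
\begin{equation}\label{eq:T}
T\ge T_\epsilon\triangleq\max\Big\{\frac{128\,\Delta_\Phi}{\eta_x},\ \frac{128\,L\kappa\delta_0}{\eta_y},\ \frac{168^2L^2\kappa^2\Lambda_0}{(1-\rho)M}\Big\}\,\epsilon^{-2},
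\end{equation}
the iterates of \gda{} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\Ex|\nabla\Phi(\bbx^t)|\le\Big(\frac1T\sum_{t=0}^{T-1}\Ex|\nabla\Phi(\bbx^t)|^2\Big)^{1/2}\le\epsilon .
\]
\end{theorem}

\begin{remark}
Take the largest step sizes and the smallest $S_1$ allowed by \eqref{eq:param}, and $S_2=q=\lceil\sqrt{S_1}\rceil$. Regard $L,\Delta_\Phi,\delta_0,\Lambda_0$ as constants and put $K=\max\{\kappa,(1-\rho)^{-2}\}$. As $\epsilon\to0$, the method uses $\cO(K\kappa^2\epsilon^{-2})$ communication rounds and $\cO(S_1+T_\epsilon\sqrt{S_1})=\cO(K\kappa^3\sigma\epsilon^{-3})$ oracle calls per agent.
\end{remark}

\begin{theorem}\label{thm:sub}
In the setting of Theorem~\ref{thm:main},
\[
\frac1T\sum_{t=0}^{T-1}\Ex\|Z_\perp^t\|_F^2\le\frac{M\epsilon^2}{L^2\kappa^2},\qquad
\frac1T\sum_{t=0}^{T-1}\Ex|\bby^t-\by^*(\bbx^t)|^2\le\frac{\epsilon^2}{L^2}.
\]
\end{theorem}

\begin{remark}\label{rem:compare}
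The explicit parameters of \citet{ZMAX} satisfy \eqref{eq:param}: their constants are $32\sqrt5$, $64$ and $32300$, in place of $32$, $32$ and $48^2$. They normalize $L\ge1$, in which case our weight $L^{-2}$ can only decrease $\Lambda_0$. Their proof takes $T$ to be a multiple of $q$, which we do not need. The three terms in \eqref{eq:T} are those of their Theorem~1. The restatement in their appendix omits the factor $(1-\rho)^{-1}$ from the third term, although it is present until the last line of the derivation. Appendix~\ref{app:example} shows that the factor is necessary there.
\end{remark}

\section{Conclusion}
The guarantees of \gda{} follow from a variance bound, a descent inequality, and one contraction lemma used three times. The proof also explains the step sizes. The condition $L\eta_y\lesssim(1-\rho)^2$ stops the consensus error from amplifying itself through the tracker. The condition $\kappa L\eta_y\lesssim1$ limits the gradient error caused by movement, which the dual iteration magnifies by $\kappa$. The condition $\kappa^2\eta_x\lesssim\eta_y$ lets $\bby^t$ keep up with the best response.

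\appendix

\section{Notation}\label{app:notation}
In Appendices~\ref{app:notation}--\ref{app:complexity}, Assumptions~\ref{as:smooth}--\ref{as:W} and \eqref{eq:param} are in force and $T\ge1$ is fixed. For a sequence $A=(A^t)$ of random scalars, vectors or matrices, let
\[
\nT{A}\triangleq\Big(\frac1T\sum_{t=0}^{T-1}\Ex|A^t|^2\Big)^{1/2},\qquad
\partial A^0\triangleq0,\qquad \partial A^t\triangleq A^t-A^{t-1}\quad(t\ge1).
\]
As an $L^2$ norm, $\nT{\cdot}$ obeys the triangle inequality. In particular $\nT{\partial A}\le2\nT{A}$. Let $\nabla F(Z)$ be the matrix with rows $\nabla f_i(\bz_i)$. We study the sequences
\[
\bg^t\triangleq\nabla\Phi(\bbx^t),\qquad
\bu^t\triangleq\bby^t-\by^*(\bbx^t),\qquad
\br^t\triangleq\bbv^t-\nabla f(\bbz^t),\qquad
E^t\triangleq V^t-\nabla F(Z^t),
\]
and the total error $\omega\triangleq L\nT{\bu}+\nT{\br}$. The second moment of the oracle grows at most quadratically in $\bz$, so by induction on $t$ all the norms below are finite. The data enter through
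\[
a\triangleq\sqrt{\frac{2\Delta_\Phi}{\eta_xT}},\qquad
b\triangleq\sqrt{\frac{2L\kappa\delta_0}{\eta_yT}},\qquad
c\triangleq\sqrt{\frac{L^2\Lambda_0}{(1-\rho)MT}},\qquad
\nu\triangleq\frac{\sigma}{\sqrt{S_1}} .
\]

\section{The Overview of the Proof}
Lemma~\ref{lem:descent} bounds $\nT{\bbv}$ by $\omega$, Lemma~\ref{lem:dual} bounds $\omega$ by $\nT{\br}$ and $\nT{\bbv}$, and Lemma~\ref{lem:network} bounds $\nT{\br}$ by $\nT{\bbv}$. The step sizes make the gain around this loop at most $\frac12$. We begin with two standard tools.

\begin{lemma}\label{lem:basic}
For all $\bx,\bh\in\reals^d$ and $\by\in\reals^m$:
\begin{enumerate}
\item[(i)] $|\by+\eta_y\nabla_yf(\bx,\by)-\by^*(\bx)|\le(1-\eta_y\mu/2)\,|\by-\by^*(\bx)|$;
\item[(ii)] $|\by^*(\bx+\bh)-\by^*(\bx)|\le\kappa|\bh|$;
\item[(iii)] $\nabla f(\bx,\by^*(\bx))=(\nabla\Phi(\bx),0)$, and $\Phi(\bx+\bh)\le\Phi(\bx)+\langle\nabla\Phi(\bx),\bh\rangle+\kappa L|\bh|^2$.
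\end{enumerate}
\end{lemma}
\begin{proof}
Put $\bu=\by-\by^*(\bx)$ and $\bp=\nabla_yf(\bx,\by)$. Since $\nabla_yf(\bx,\by^*(\bx))=0$, strong concavity and smoothness give
\begin{equation}\label{eq:sc}
\langle\bp,\bu\rangle\le-\mu|\bu|^2,\qquad \mu|\bu|\le|\bp|\le L|\bu|,\qquad 0\le\Phi(\bx)-f(\bx,\by)\le\frac{|\bp|^2}{2\mu}.
\end{equation}
As $\eta_yL^2\le\mu$, we get $|\bu+\eta_y\bp|^2\le(1-2\eta_y\mu+\eta_y^2L^2)|\bu|^2\le(1-\eta_y\mu)|\bu|^2$, which implies (i).

Now use \eqref{eq:sc} at the point $(\bx+\bh,\by^*(\bx))$, where $|\bp|\le L|\bh|$. This gives (ii), and also $0\le\Phi(\bx+\bh)-f(\bx+\bh,\by^*(\bx))\le\frac{\kappa L}2|\bh|^2$. Since $f(\cdot,\by^*(\bx))$ is $L$-smooth,
\[
\big|\Phi(\bx+\bh)-\Phi(\bx)-\langle\nabla_xf(\bx,\by^*(\bx)),\bh\rangle\big|\le\tfrac{(\kappa+1)L}{2}|\bh|^2\le\kappa L|\bh|^2 .
\]
Hence $\Phi$ is differentiable and (iii) holds.
\end{proof}

\begin{lemma}\label{lem:contraction}
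Let $\gamma\in(0,1]$, and suppose that $|A^{t+1}|\le(1-\gamma)|A^t|+|B^t|$ for all $t$. Then
\[
\nT{A}\le\sqrt{\frac{\Ex|A^0|^2}{\gamma T}}+\frac{\nT{B}}{\gamma}.
\]
The same holds if the hypothesis has $B^{t+1}$ in place of $B^t$.
\end{lemma}
\begin{proof}
By convexity of the square, $|A^{t+1}|^2\le(1-\gamma)|A^t|^2+|B^t|^2/\gamma$, and likewise with $B^{t+1}$. In either case, summing over $0\le t\le T-2$ gives $\nT{A}^2\le\Ex|A^0|^2/T+(1-\gamma)\nT{A}^2+\nT{B}^2/\gamma$. Rearrange and take square roots.
\end{proof}

\section{Convergence Analysis}

\subsection{Bound of Stochastic Gradient Estimate}
This is the only step that involves the sampling or the period $q$.

\begin{lemma}\label{lem:spider}
$\nT{E}\le\nu+L\nT{\partial Z}$.
\end{lemma}
\begin{proof}
If $t\in\cR$, then $\Ex|E^t|^2\le\nu^2$ by Assumption~\ref{as:var}. If $t\notin\cR$, condition on everything before the batches $\cB_i^t$ are drawn. This fixes $Z^t$, $Z^{t-1}$ and $E^{t-1}$. Row $i$ of $E^t-E^{t-1}$ is then an average of $S_2$ independent centered copies of $\tilde\nabla f_i(\bz_i^t;\xi)-\tilde\nabla f_i(\bz_i^{t-1};\xi)$. By Assumption~\ref{as:ms}, $\Ex|E^t|^2\le\Ex|E^{t-1}|^2+\frac{L^2}{S_2}\Ex|\partial Z^t|^2$. Going back to the latest time in $\cR$, we obtain for every $t$
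\[
\Ex|E^t|^2\le\nu^2+\frac{L^2}{S_2}\sum_{j\ge0:\ t-q<j\le t}\Ex|\partial Z^j|^2 .
\]
Each $j$ occurs for at most $q\le S_2$ values of $t$. Averaging over $t<T$ gives $\nT{E}^2\le\nu^2+L^2\nT{\partial Z}^2$.
\end{proof}

\subsection{Fundamental Inequality}
\begin{lemma}\label{lem:descent}
$\nT{\bg}\le a+\omega$ and $\nT{\bbv}\le2(a+\omega)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(iii) and smoothness, $|\bbv^t-(\bg^t,0)|\le|\br^t|+L|\bu^t|$. Thus $\nT{\bbv-(\bg,0)}\le\omega$, and the second claim follows from the first. By Lemma~\ref{lem:basic}(iii), \eqref{eq:avg} and $\kappa L\eta_x\le\frac12$,
\[
\Phi(\bbx^{t+1})-\Phi(\bbx^t)\le-\eta_x\langle\bg^t,\bbv_x^t\rangle+\frac{\eta_x}2|\bbv_x^t|^2=\frac{\eta_x}2\big(|\bbv_x^t-\bg^t|^2-|\bg^t|^2\big).
\]
Summing over $t<T$ and taking expectations gives $\nT{\bg}^2\le a^2+\omega^2$.
\end{proof}

\subsection{Bound of the Dual Suboptimality}
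\begin{lemma}\label{lem:dual}
$\omega\le b+3\kappa\nT{\br}+2\kappa^2(\eta_x/\eta_y)\nT{\bbv}$.
\end{lemma}
\begin{proof}
By \eqref{eq:avg},
\[
\bu^{t+1}=\big[\bby^t+\eta_y\nabla_yf(\bbz^t)-\by^*(\bbx^t)\big]+\eta_y\br_y^t+\big[\by^*(\bbx^t)-\by^*(\bbx^{t+1})\big].
\]
Lemma~\ref{lem:basic}(i) and (ii) give $|\bu^{t+1}|\le(1-\eta_y\mu/2)|\bu^t|+\eta_y|\br^t|+\kappa\eta_x|\bbv^t|$. By Lemma~\ref{lem:contraction} with $\gamma=\eta_y\mu/2$,
\[
L\nT{\bu}\le b+2\kappa\nT{\br}+2\kappa^2(\eta_x/\eta_y)\nT{\bbv}.
\]
Add $\nT{\br}$ to both sides and use $\kappa\ge1$.
\end{proof}

\subsection{Bound of Consensus Error}
\begin{lemma}\label{lem:network}
Both $\nT{\br}$ and $3L\nT{Z_\perp}$ are at most $2\nu+7c+2L\eta_y\nT{\bbv}$.
\end{lemma}
\begin{proof}
Let $R\triangleq\nu+L\eta_y\nT{\bbv}+3L\nT{Z_\perp}$. By \eqref{eq:avg} and $\eta_x\le\eta_y$,
\[
\nT{\partial Z}\le\nT{\partial\bbz}+\nT{\partial Z_\perp}\le\eta_y\nT{\bbv}+2\nT{Z_\perp}.
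\]
The vector $\br^t$ is the row average of $E^t+\nabla F(Z^t)-\nabla F(\Pi Z^t)$, and $V^t=\nabla F(Z^t)+E^t$. Smoothness and Lemma~\ref{lem:spider} therefore give
\begin{equation}\label{eq:split}
\nT{\br}\le\nT{E}+L\nT{Z_\perp}\le R,\qquad \nT{\partial V}\le L\nT{\partial Z}+2\nT{E}\le3R .
\end{equation}
It remains to bound $R$. By Assumption~\ref{as:W}, $(WA)_\perp=(W-\Pi)A_\perp$ for every $A$, so
\[
|Z_\perp^{t+1}|\le\rho|Z_\perp^t|+\eta_y|D_\perp^t|,\qquad |D_\perp^{t+1}|\le\rho|D_\perp^t|+|\partial V^{t+1}| .
\]
Apply Lemma~\ref{lem:contraction} to each, with $\gamma=1-\rho$:
\[
L\nT{Z_\perp}\le c+\frac{L\eta_y}{1-\rho}\nT{D_\perp},\qquad \nT{D_\perp}\le c+\frac{3R}{1-\rho}.
\]
Since $L\eta_y\le(1-\rho)^2/32$, we get $3L\nT{Z_\perp}\le\frac{99}{32}c+\frac9{32}R\le\frac72c+\frac12R$. Inserting this in the definition of $R$ yields $R\le2\nu+7c+2L\eta_y\nT{\bbv}$.
\end{proof}

\section{Complexity Analysis}\label{app:complexity}
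\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sub}]
Insert Lemma~\ref{lem:network} in Lemma~\ref{lem:dual}:
\[
\omega\le b+6\kappa\nu+21\kappa c+\big(6\kappa L\eta_y+2\kappa^2\eta_x/\eta_y\big)\nT{\bbv}.
\]
The bracket is at most $\frac6{32}+\frac2{32}=\frac14$ by \eqref{eq:param}. By Lemma~\ref{lem:descent}, the last term is then at most $\frac12(a+\omega)$. Adding $a$ to both sides and rearranging,
\[
a+\omega\le2a+2b+12\kappa\nu+42\kappa c\le\epsilon,
\]
because \eqref{eq:param} and \eqref{eq:T} make each of the four terms at most $\epsilon/4$. Lemma~\ref{lem:descent} now gives $\nT{\bg}\le\epsilon$. With the Cauchy--Schwarz inequality, this is Theorem~\ref{thm:main}.

We also have $L\nT{\bu}\le\omega\le\epsilon$ and $\nT{\bbv}\le2\epsilon$. By Lemma~\ref{lem:network},
\[
3\kappa L\nT{Z_\perp}\le\kappa(2\nu+7c)+4\kappa L\eta_y\epsilon\le\frac\epsilon{12}+\frac\epsilon8\le\epsilon .
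\]
These bounds on $\nT{\bu}$ and $\nT{Z_\perp}$ give Theorem~\ref{thm:sub}.
\end{proof}

\section{The Spectral Gap in the Initialization Term}\label{app:example}
We justify the last claim of Remark~\ref{rem:compare}: the mean-square bound fails, for any numerical constants, if $(1-\rho)^{-1}$ is deleted from \eqref{eq:T}.

Let $M=2$, $d=m=1$ and $f_1=f_2=(x^2-y^2)/2$. Let $\tilde\nabla f_i(x,y;\xi)=(x+\xi\sin x,\,-y)$, where all samples $\xi$ are independent uniform signs. The assumptions hold with $L=\sqrt2$, $\mu=\sigma=1$ and $W=\Pi-\rho(\mathbf I-\Pi)$. Start from $X^0=(1,-1)^\top$ and $Y^0=0$. Then $\Phi(x)=x^2/2$, $\Delta_\Phi=\delta_0=0$, and $\|Z_\perp^0\|_F^2+\|D^0_\perp\|_F^2\le10$. Let the step sizes be fixed multiples of $(1-\rho)^2$. Take $T=q=S_2=\lceil\eta_x^{-2}\rceil$, $\cR=\{0,q,2q,\dots\}$ and any $S_1$.

For $t<T$, the row average of $E_x^t$ is a sum $m_0+\dots+m_t$ of martingale differences, and \eqref{eq:avg} reads $\bar x^{t+1}=(1-\eta_x)\bar x^t-\eta_x(m_0+\dots+m_t)$. Hence $\bar x^t=-\sum_{j\le t}\big(1-(1-\eta_x)^{t-j}\big)m_j$, and by orthogonality
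\[
\sum_{t=0}^{T-1}\Ex|\nabla\Phi(\bar x^t)|^2=\sum_{j=0}^{T-1}\big(T\,\Ex m_j^2\big)\cdot\frac1T\sum_{t=j}^{T-1}\big(1-(1-\eta_x)^{t-j}\big)^2 .
\]
Fix $j\ge1$ and let $\rho\to1$. The last average tends to $1$, because $\eta_xT\to\infty$. The oracle is bounded on bounded sets and $\eta_x\to0$, so $X^j\to(-1)^jX^0$ uniformly in the samples. Therefore
\[
T\,\Ex m_j^2=\frac14\sum_{i=1}^2\Ex\big(\sin x_i^j-\sin x_i^{j-1}\big)^2\longrightarrow2\sin^21>0 .
\]
This holds for each fixed $j\ge1$, so $\sum_{t<T}\Ex|\nabla\Phi(\bar x^t)|^2\to\infty$. Without the factor $(1-\rho)^{-1}$, condition \eqref{eq:T} would allow $\epsilon^2=C/T$ for a constant $C$, and the same sum would be at most $C$.

\end{document}
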